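\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,fullpage,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title[Approximability of job shops with a conflict graph]{Approximability of unit-time and preemptive job shops with a conflict graph on a fixed number of machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider makespan minimization in a job shop with a fixed number $m$ of machines, where a conflict graph specifies the pairs of jobs that may not be in process together. Running the jobs one after another gives the approximation ratio $m$. For unit-time operations, and for preemptive operations of arbitrary length, we give a randomized $O(\sqrt m)$-approximation algorithm that allows any conflict graph and any routes. We prove that, in both settings, this ratio is best possible up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that achieving any constant ratio below $m$ is NP-hard in two neighboring models. In the first, unit-time operations have individual resource requirements. In the second, conflicts remain between jobs, preemption is forbidden, and the processing times and route lengths are bounded by constants depending on $m$ and the ratio.
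\end{abstract}

\maketitle

\section{Introduction}

In a job shop, every job follows its own route through the machines, and a good schedule keeps many machines busy at once. When jobs also share tools or operators, certain pairs of them cannot be in process together. The scheduler must then find jobs that are mutually compatible and that currently need different machines. Tellache and Azerine~\cite{TA} modeled these restrictions by a graph, obtained exact and approximation algorithms for special cases on two machines, and proposed better approximation guarantees as a research direction. We ask which guarantee is possible on $m$ machines when the graph and the routes are arbitrary.

An instance of the Job Shop problem with Conflict graph (JSC) has jobs $J_1,\ldots,J_n$, machines $M_1,\ldots,M_m$, and a graph $G=(V,E)$ on the jobs. Job $J_j$ is a chain of operations $O_{1j},\ldots,O_{m_jj}$. Operation $O_{ij}$ occupies a prescribed machine for a positive integer time $p_{ij}$, and consecutive operations use different machines. The operations in process at any instant must use distinct machines and belong to distinct jobs, no two of which are adjacent in $G$. Nonadjacent jobs are said to \emph{agree}, and the complement of $G$ is the \emph{agreement graph}. The goal is to minimize the makespan, whose optimal value is $C^*_{\max}$. The problem is written $Jm|ConfG=(V,E)|C_{\max}$. In its preemptive version, an operation may be interrupted and resumed later. We write $N=\sum_j m_j$, $P=\sum_{i,j}p_{ij}$, and $[k]=\{1,\ldots,k\}$.

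Conflicts can also be described by resources of unit capacity. In $Jm|res.11|C_{\max}$, each operation requires its own set of such resources~\cite{BLR}. In $Jm|res^t.11|C_{\max}$, this set is common to all operations of a job. The latter problem is equivalent to JSC, with the same feasible schedules~\cite[Theorem~1]{TA}. In all these models $C^*_{\max}\ge P/m$, so processing the jobs one at a time is an $m$-approximation.

Our main result is that, for fixed $m$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is $\Theta(\sqrt m)$, both for unit-time JSC and for preemptive JSC. The upper bound (Theorem~\ref{thm:alg} and Corollary~\ref{cor:pmtn}) rounds a linear program that ignores the order of the operations. The lower bound (Theorem~\ref{thm:sqrt}) rests on encoding a label by the relative delays of many jobs. Its constant is very small, so it describes the growth in $m$ and says nothing about small $m$. The same encoding shows that two assumptions of the algorithm are needed. For every fixed $m\ge2$ and $\eps>0$, the ratio $m-\eps$ is NP-hard to achieve for $Jm|res.11,p_{ij}=1|C_{\max}$, and also for nonpreemptive JSC with bounded processing times and bounded route lengths (Theorem~\ref{thm:m}). Thus, for unit-time operations, attaching the resources to whole jobs lowers the best ratio from $m$ to $\Theta(\sqrt m)$, under the same complexity assumption.

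Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:concl} concludes.

\section{Literature review}\label{sec:lit}

Without conflicts, unit-time job shops are approximated by giving the jobs random initial delays~\cite{LMR,SSW}. For unit-time or preemptive operations, Bansal, Kimbrel and Sviridenko~\cite{BKS} obtained the ratio $O(\log m/\log\log m)$ in general and $2+\eps$ for fixed $m$. The nonpreemptive problem has an approximation scheme when both $m$ and the route lengths are bounded~\cite{JSS}. Mastrolilli and Svensson~\cite{MS} proved inapproximability results when either restriction is dropped. They used jobs of different frequencies, a device due to Feige and Scheideler~\cite{FS}.

On identical machines, scheduling unit jobs under conflicts is known as mutual exclusion scheduling~\cite{BC}. For fixed $m$ it is a set cover problem with sets of size at most $m$, so it admits the ratio $O(\log m)$. With unequal job lengths, it is APX-hard on two machines~\cite{EHKR}. Open shops and flow shops with conflict graphs were studied in~\cite{TB17,TB18}, and Cai et al.~\cite{Cai} gave a $4/3$-approximation for the two-machine unit-time flow shop.

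The closest work is~\cite{TA}. On two machines with unit-time operations, it obtains the ratio $4/3$ when every job has two operations, and an exact algorithm when $G$ is a disjoint union of cliques. The latter result shows that one job-level resource is tractable on two machines, whereas one operation-level resource is NP-hard~\cite{BLR}. We know of no earlier $o(m)$ guarantee for unit-time JSC with arbitrary graphs and routes, and of no polynomial lower bound in $m$ when $m$ is fixed. Constant ratios have recently been ruled out for resource scheduling~\cite{DS} and for unit jobs on prescribed machines~\cite{GRT}. Both results use general precedence constraints and do not fix the number of machines.

We borrow random delays from~\cite{LMR,SSW}, frequencies from~\cite{FS,MS}, and a layered form of Label Cover from~\cite{DGKR}. The clouds of Section~\ref{sec:cloud} are indexed like the long code~\cite{BGS} and are decoded by the counting argument behind the Johnson bound. The levels in Lemma~\ref{lem:lucky} are the normal form of Cartier and Foata~\cite{CF}.

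\section{Approximation algorithm}\label{sec:alg}

A \emph{configuration} is a nonempty set $C$ of pairs $(j,k)$ whose machines $M_k$ are distinct and whose jobs $J_j$ are distinct and pairwise agree. Let $P_{jk}$ be the total processing time of $J_j$ on $M_k$, and define
\begin{equation}\label{eq:lp}
T=\min\Big\{\sum_C y_C:\ \sum_{C\ni(j,k)}y_C=P_{jk}\ \text{ for all } j,k,\quad y\ge0\Big\}.
\end{equation}
There are at most $(n+1)^m$ configurations, so this program is solvable in polynomial time for fixed $m$. Any schedule, preemptive or not, gives a feasible solution in which $y_C$ is the time spent in configuration $C$. Summing the constraints, we obtain
\begin{equation}\label{eq:lb}
P/m\le T\le C^*_{\max}.
\end{equation}

\begin{theorem}\label{thm:alg}
For every fixed $m\ge2$, a randomized algorithm with polynomial expected running time finds, for any unit-time JSC instance, a nonpreemptive schedule of expected makespan at most $\big(5\sqrt m+O(\log^2m)\big)T$.
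\end{theorem}

\begin{proof}
Let $y$ be optimal in~\eqref{eq:lp}, and put $\lambda=\lceil\sqrt m\rceil$ and $\rho=\lceil8\ln m\rceil$. We first place the operations on the auxiliary interval $[0,2]$. All the random choices below are independent.

Each job $J_j$ draws a uniform delay $d_j\in[0,1]$. The \emph{window} of $O_{ij}$ is
\[
\big[d_j+(i-1)/m_j,\ d_j+i/m_j\big).
\]
Each configuration $C$ generates two Poisson processes on $[0,2]$: its \emph{regular points}, at rate $\lambda y_C$, and its \emph{reserve points}, at rate $\rho y_C$. An operation of $J_j$ on $M_k$ is placed by the first applicable rule.
\begin{enumerate}
\item If its window contains a regular point whose configuration contains $(j,k)$, it takes the first such point.
\item If its window contains at least $\rho/2$ reserve points whose configurations involve $J_j$, on any machine, it takes one of them uniformly at random.
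\item Otherwise, it takes a private point at the start of its window.
\end{enumerate}
We then process the points from left to right. A regular or private point needs one time slot. The operations at a reserve point belong to distinct agreeing jobs, so the number of slots they need is the largest number of them on one machine. The windows of each job are disjoint and increasing, and hence the schedule is feasible.

The expected number of regular points is $2\lambda T$. By~\eqref{eq:lp}, the number of reserve points counted in rule~(2) is Poisson with mean $\rho$. It is smaller than $\rho/2$ with probability at most $\eu^{-\rho/8}\le1/m$. The expected number of private points is therefore at most $N/m\le T$.

Now condition on all reserve points. Fix one of them, with configuration $C$, and fix a machine $M_k$. For each job $J_j$ of $C$, let $X_j$ indicate that an operation of $J_j$ on $M_k$ takes this point, and put $\phi=P_{jk}/m_j$. The point lies in the window of such an operation with probability at most $\phi$. Given $d_j$, rule~(1) fails for that operation with probability $\eu^{-\lambda\phi}$. Thus
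\[
\mathbb E X_j\le\frac2\rho\,\phi\,\eu^{-\lambda\phi}\le\frac{2}{\eu\lambda\rho}.
\]
The variable $X_j$ depends only on the choices made by $J_j$ and on the regular points of configurations containing $(j,k)$. No configuration contains both $(j,k)$ and $(j',k)$ with $j\ne j'$. Hence the variables $X_j$ are independent, and their sum $Y_k$ satisfies
\[
\mathbb E\,\eu^{Y_k}\le\exp\Big(\frac{2(\eu-1)m}{\eu\lambda\rho}\Big).
\]
By Jensen's inequality,
\[
\mathbb E\max_kY_k\le\ln\sum_k\mathbb E\,\eu^{Y_k}\le\ln m+\frac{2(\eu-1)m}{\eu\lambda\rho}.
\]
There are $2\rho T$ reserve points in expectation. The expected makespan is thus at most
\[
\big(2\lambda+1+2\rho\ln m+4(1-1/\eu)m/\lambda\big)T\le\big(5\sqrt m+O(\log^2m)\big)T.
\]
Since $T\le N$, the expected number of points is polynomial. The random real numbers are used only in comparisons, so their bits can be generated as needed.
\end{proof}

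\begin{corollary}\label{cor:pmtn}
For every fixed $m$, preemptive JSC with arbitrary processing times has a randomized $O(\sqrt m)$-approximation algorithm.
\end{corollary}

\begin{proof}
Put $\omega=P/(mN)$, and replace $O_{ij}$ by $\lceil p_{ij}/\omega\rceil$ consecutive operations of length $\omega$ on the same machine. This creates at most $(m+1)N$ operations and adds at most $P/m\le T$ units of work. Covering the added work by configurations of size one shows that the value of~\eqref{eq:lp} at most doubles. The preceding proof does not require consecutive operations to use different machines. We apply it with time unit $\omega$ and discard the added work.
\end{proof}

\section{Complexity analysis}\label{sec:hard}

Both reductions start from Label Cover and represent a variable by a set of jobs that we call a cloud. We describe these ingredients first.

\subsection{Label Cover and clouds of jobs}\label{sec:cloud}

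A Label Cover instance is a bipartite graph with sides $U,U'$ and no isolated vertices, together with a map $\pi_{uv}:[R]\to[R]$ for each edge $(u,v)\in U\times U'$. A labeling of the vertices by $[R]$ satisfies $(u,v)$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}, applied to the regular formulas of~\cite{Feige}.

\begin{lemma}[\cite{ALMSS,Feige,Raz}]\label{lem:lc}
There is an integer $c_0\ge1$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\delta$. This holds for instances in which all vertices of $U$ have the same degree $d$, and in which $R$ and all degrees are at most $\delta^{-c_0}$.
\end{lemma}

Let $1/\gamma$ and $1/\theta$ be positive integers. Let $B\ge8/\theta^2$ be a multiple of $48/\gamma^3$, and let $K$ be a multiple of $B^R$. Fix vectors $\sigma_1,\ldots,\sigma_K\in\{0,\ldots,B-1\}^R$ in which every vector occurs equally often.

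A \emph{cloud} consists of $K$ jobs indexed by $j\in[K]$. Each job is divided into $B$ consecutive nonempty \emph{blocks} $(j,x)$, where $0\le x<B$. For $b\in[R]$ and $0\le t\le2B-2$, define the \emph{layer}
\[
\Lambda(b,t)=\{(j,x):x+\sigma_j(b)=t\}.
\]
The layers of a label $b$ partition the blocks. A layer contains at most one block of each job, and its size depends only on $t$. A cloud expresses the label $b$ by processing $\Lambda(b,0),\Lambda(b,1),\ldots$ in this order, that is, by delaying job $j$ by $\sigma_j(b)$ blocks.

Consider any schedule that respects the order within each job. Machine and conflict constraints play no role here, and processing intervals are closed on the left and open on the right. Let $z_j(\tau)$ be the number of blocks that job $j$ has completed by time $\tau$. The \emph{phase} of the cloud at time $\tau$ is $\lfloor\sum_jz_j(\tau)/K\rfloor\in\{0,\ldots,B\}$. Let $A_q$ be the set of blocks $(j,z_j(\tau))$ with $z_j(\tau)<B$, over all times $\tau$ of phase $q$. Every block in process during phase $q$ lies in $A_q$. As the functions $z_j$ are nondecreasing, we have $|A_q|\le2K$, and $A_B$ is empty. Put
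\[
\alpha(q,b,t)=\frac{|A_q\cap\Lambda(b,t)|}{K},\qquad
L=\{b:\alpha(q,b,t)>\gamma\text{ for some }q,t\}.
\]
We call $L$ the \emph{list} of the cloud. Its size is bounded independently of $R$.

\begin{lemma}\label{lem:cloud}
In every schedule, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The list has at most $\ell:=192/\gamma^4$ labels.
\item For each $q$, the values $\alpha(q,b,t)$ that are at least $\theta$, taken over all $(b,t)$, sum to at most $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\ne b'$, the difference $\sigma_j(b)-\sigma_j(b')$ takes any given value for at most $K/B$ jobs.

(a) Divide the phases $0,\ldots,B-1$ into $48/\gamma^3$ ranges of $\gamma^3B/48$ consecutive phases. Fix a range that the schedule visits, and let $z_j^-$ and $z_j^+$ be the least and greatest values of $z_j$ during it. Then $\sum_j(z_j^+-z_j^-)<\gamma^3BK/48$. Thus fewer than $\gamma K/2$ jobs have $z_j^+-z_j^->\eta$, where $\eta=\gamma^2B/24\ge1$. If $\alpha(q,b,t_b)>\gamma$ for a phase $q$ in this range, the set
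\[
S_b=\{j:0\le t_b-\sigma_j(b)-z_j^-\le\eta\}
\]
therefore has more than $\gamma K/2$ elements. On $S_b\cap S_{b'}$, the difference $\sigma_j(b)-\sigma_j(b')$ is within $\eta$ of $t_b-t_{b'}$. Hence $|S_b\cap S_{b'}|\le3\eta K/B=\gamma^2K/8$ for $b\ne b'$. If the range contributed $4/\gamma$ labels, the union of their sets would have more than
\[
2K-\tfrac12(4/\gamma)^2\gamma^2K/8=K
\]
elements, which is impossible. Summing over the ranges proves~(a).

(b) Two distinct layers share at most $K/B$ blocks. For any $i\le4/\theta$ layers, the corresponding values of $\alpha$ thus sum to at most $2+i^2/(2B)\le3$. It follows that fewer than $4/\theta$ layers have value at least $\theta$, and the same bound applies to them.
\end{proof}

\subsection{Unit-time and preemptive operations}

\begin{theorem}\label{thm:sqrt}
Let $\beta=2^{-39}$. For every sufficiently large fixed integer $s$, a randomized polynomial-time reduction maps a 3SAT formula to a unit-time JSC instance with $2s^2$ machines and $N$ operations such that, with probability at least $9/10$:
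\begin{enumerate}[label=\textup{(\roman*)}]
\item if the formula is satisfiable, some nonpreemptive schedule has makespan at most $5N/s^2$;
\item otherwise, every schedule, even a preemptive one, has makespan at least $\beta N/s$.
\end{enumerate}
\end{theorem}

The reduction forms groups of up to $s^2$ operations that can be processed together. The agreement graph records only which jobs meet in a group, so a schedule may also run these jobs together while they are at other operations. To limit this, we give each operation one of $s$ random colors. Operations whose color differs from that of the group are confined to $2s$ machines, and an accidental match of colors has probability $1/s$. In either case, only $O(s)$ operations are processed per time unit on average. To do better, a schedule must bring many jobs to the intended operations simultaneously, and this reveals a labeling.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
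Put
\[
r=s^2,\quad\gamma=\theta=\frac1{4r},\quad B=\frac{48}{\gamma^3},\quad\ell=\frac{192}{\gamma^4},\quad\delta=(200r\ell)^{-4},\quad h=4c_0+4,
\]
and assume $s\ge h$. Take an instance from Lemma~\ref{lem:lc}. In expressions $s^{O(1)}$, the exponent is an absolute constant. Other asymptotic notation refers to a growing instance with $s$ fixed. By taking disjoint copies, we may assume that the instance is large.

\smallskip\noindent\emph{Constraints.}
Choose a prime $p$ between $\max\{d,r\}$ and $2\max\{d,r\}$. For each $u\in U$, fix a map $\psi_u$ from $\mathbb F_p$ onto the neighbors of $u$ that takes each value at most $2p/d$ times. A \emph{variable} is a pair $(v,l)\in U'\times[r]$, and $l$ is its \emph{role}. A \emph{constraint} is a pair $e=(u,f)$, where $u\in U$ and $f$ is a polynomial over $\mathbb F_p$ of degree less than $h$. For $l\in[r]$ and $v=\psi_u(f(l))$, this constraint contains the variable $\nu_l(e)=(v,l)$, and we write $\pi_{e,l}=\pi_{uv}$. Fix a linear order on the set $\cE$ of constraints. Each variable belongs to at least one and at most $\delta^{-c_0}p^h=s^{O(1)}$ constraints.

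\begin{lemma}\label{lem:lists}
Suppose that the Label Cover value is at most $\delta$ and that each variable has a list of at most $\ell$ labels. Call $e$ \emph{bad} if, for some $a\in[R]$, the label $\pi_{e,l}(a)$ is in the list of $\nu_l(e)$ for at least $h$ roles $l$. Then at most $|\cE|/100$ constraints are bad.
\end{lemma}

\begin{proof}
Let $\phi_l(u)$ be the maximum, over $a$, of the fraction of neighbors $v$ for which $\pi_{uv}(a)$ is in the list of $(v,l)$. Label $u$ by a maximizer and $v$ by a random member of this list, or arbitrarily if the list is empty. This shows that the average of $\phi_l$ over $U$ is at most $\ell\delta$. Hence all but a fraction $r\ell\sqrt\delta\le1/200$ of the vertices $u$ have $\phi_l(u)\le\sqrt\delta$ for every $l$.

Fix such a vertex. Any $h$ values of a random $f$ at distinct points are independent and uniform. Since $2r\le\delta^{-1/4}$, the constraint $(u,f)$ is bad with probability at most
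\[
Rr^h(2\sqrt\delta)^h\le\delta^{-c_0+h/4}=\delta\le1/200.\qedhere
\]
\end{proof}

\noindent\emph{Jobs and machines.}
Let $W=800RBr^2s$, let $K$ be the least multiple of $sB^R$ that is at least $|\cE|^3$, and put $Z=2K/s$. For each variable $\nu$ and each vector $y\in\mathbb Z_r^s$, create a cloud $(\nu,y)$. Each of its blocks consists of unit-time operations indexed by the pairs $(e,w)$ with $e\ni\nu$ and $w\in[W]$, in lexicographic order. Thus
\[
N=|\cE|\,r^{s+1}KBW.
\]
The machines are indexed by $\mathbb Z_r\times\mathbb Z_2$. Every operation receives an independent uniform \emph{color} in $[s]$. An operation of $(\nu,y)$ with index $(e,w)$ and color $c$ uses machine $(y_c,\,w\bmod2)$. Since $W$ is even, consecutive operations use different machines.

\smallskip\noindent\emph{Groups and conflicts.}
A \emph{station} is a triple $g=(e,c,y)\in\cE\times[s]\times\mathbb Z_r^s$. Its $l$-th cloud is $(\nu_l(e),\,y+l\mathbf 1_c)$, where $\mathbf 1_c$ is the $c$-th unit vector. Its operations are those of these $r$ clouds that have constraint $e$ and color $c$. The $n_S=|\cE|sr^s$ stations partition the operations.

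For each station $g=(e,c,y)$ and each $w\in[W]$, $a\in[R]$, $0\le t\le2B-2$ and $l\in[r]$, form a \emph{class}. It consists of the operations of $g$ in its $l$-th cloud that have index $(e,w)$ and whose block lies in $\Lambda(\pi_{e,l}(a),t)$. If some class has more than $Z$ operations, the reduction fails and outputs an arbitrary instance. By Chernoff's bound, this has probability $O(|\cE|)\eu^{-K/(3s)}=o(1)$. Otherwise, choose independently for each class a uniform injection into $[Z]$.

The \emph{group} $(g,w,a,t,z)$ consists of the operations that receive the value $z$ in the $r$ classes with parameters $(g,w,a,t)$. Groups with different parameters are regarded as distinct. A group has at most one operation of each role. Its operation of role $l$ uses machine $(y_c+l,\,w\bmod2)$, so its machines are distinct. For fixed $g$ and $a$, the groups partition the operations of $g$, and their number is at most
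\begin{equation}\label{eq:groups}
2BWZ=\frac{4N}{rn_S}.
\end{equation}
In particular, a station has at most $4N/n_S$ operations.

A group \emph{meets} a job if it contains one of its operations. Every operation is in $R$ groups, so every job is met by at most $\Delta=s^{O(1)}$ groups. Three distinct jobs form a \emph{triangle} if their three pairs are met by three distinct groups, one for each pair. A job that lies in a triangle is \emph{excluded}. Two jobs agree if and only if neither is excluded and some group meets both. This completes the construction.

\begin{lemma}\label{lem:clique}
For every nonempty set of pairwise agreeing jobs, one group meets all of them. With probability $1-o(1)$, the excluded jobs have at most $N/r$ operations.
\end{lemma}

\begin{proof}
Let $H$ be a group meeting as many jobs of the set as possible, and suppose that it misses a job $J$ of the set. Choose a job $J'$ of the set met by $H$, and a group $H'$ meeting $J$ and $J'$. By maximality, $H'$ misses some job $J''$ of the set that $H$ meets. A group meeting $J$ and $J''$ differs from both $H$ and $H'$. Hence $J,J',J''$ form a triangle, a contradiction.

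Now fix three jobs and a coloring for which the reduction does not fail. A triangle on these jobs is described by choosing, for each pair of jobs, two operations, a label $a$, and a common value $z$. There are $O(Z^3)$ descriptions. As the groups are distinct, the six resulting pairs of an operation and a label are distinct. They receive the prescribed values with probability at most $(Z-5)^{-6}$. There are $O(|\cE|K)$ jobs, so the expected number of triangles is $O(|\cE|^3)=o(N)$. Each job has $O(1)$ operations, and Markov's inequality applies.
\end{proof}

\noindent\emph{The satisfiable case.}
Take a labeling that satisfies every edge. For each station with constraint $e=(u,f)$, select the groups whose parameter $a$ is the label of $u$. Process the selected groups in lexicographic order of $(t,e,w)$, breaking ties arbitrarily. Each group takes one slot, followed by one extra slot for each of its operations that belongs to an excluded job.

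Consider a cloud of a variable $(v,l)$, where $v$ has label $b$. Its operation $(e,w)$ in block $(j,x)$ is processed with $t=x+\sigma_j(b)$, whatever its color. Thus the order within each job is respected. By~\eqref{eq:groups} and Lemma~\ref{lem:clique}, the makespan is at most $5N/r$, which proves~(i).

\smallskip\noindent\emph{The unsatisfiable case.}
Suppose that a preemptive schedule has makespan $C<\beta N/s$, and put $Q=\lfloor4\beta N/s\rfloor\ge3C$. If $Q$ instants are drawn uniformly from $[0,C)$, a given operation is in process at none of them with probability at most $\eu^{-3}<0.05$. We can therefore fix at most $Q$ instants and assign at least $0.95N$ operations each to one instant at which it is in process. The operations assigned to an instant, if there are any, form a \emph{snapshot}.

By Lemma~\ref{lem:clique}, we can attach to each snapshot a group that meets all its jobs. For an operation $o$ of the snapshot, its \emph{key} $\hat o$ is the unique operation of the same job in this group. We call $o$
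\begin{itemize}
\item \emph{foreign} if $o$ and $\hat o$ have different colors;
\item \emph{lucky} if they have the same color and $o\ne\hat o$;
\item \emph{exact} if $o=\hat o$.
\end{itemize}
If the group belongs to the station $(e,c,y)$, the vectors of all its clouds coincide with $y$ outside coordinate $c$. A foreign operation then uses a machine $(y_{c'},0)$ or $(y_{c'},1)$ with $c'\ne c$. Hence there are at most $2sQ$ foreign operations. The next two lemmas bound the other kinds. Each holds simultaneously for all schedules and all choices of at most $Q$ snapshots and their groups.

\begin{lemma}\label{lem:lucky}
With probability $1-o(1)$, fewer than $N/2$ operations are lucky.
\end{lemma}

\begin{proof}
Suppose that at least $N/2$ operations are lucky. For a uniformly random set $\cA$ of operations, each lucky $o$ satisfies $o\notin\cA$ and $\hat o\in\cA$ with probability $1/4$. Thus there are disjoint sets $\cA$ and $X$ such that $X$ consists of $N/8$ lucky operations whose keys lie in $\cA$. We take a union bound over the at most $4^N$ pairs $(\cA,X)$.

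Fix such a pair. We may generate the instance in two stages. First color $\cA$ and choose the injections on its part of every class. Then color the other operations and extend the injections uniformly. The reduction fails if a class is too large at either stage. The first stage determines $H\cap\cA$ for every group $H$, and the colors on $X$ are independent of it. Condition on a first stage that does not fail. We count the maps $o\mapsto\hat o$ from $X$ to $\cA$ that can arise from a schedule.

Restrict the snapshots to $X$ and discard those that become empty. Call two groups, possibly equal, \emph{neighbors} if some job has an operation of $\cA$ in each. A group has at most $r\Delta$ neighbors. The \emph{level} of a snapshot is one more than the greatest level of an earlier snapshot with a neighboring group, or $1$ if there is none. Snapshots on one level have distinct groups. The snapshots containing operations of a given job have increasing levels. Moreover, each group on level $i+1$ has a neighbor on level $i$.

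The sequence of the sets of groups on the successive levels can be encoded by a binary string. The first $RN$ bits mark level $1$ among the groups that intersect $\cA$. Then, level by level and in a fixed order within each level, each group uses $r\Delta$ bits. These mark its neighbors on the next level that have not yet been marked for that level. After padding with zeros, the string has length $RN+r\Delta Q$ and at most $Q$ ones. For large $s$, the number of sequences is therefore at most
\[
\big(\eu(RN/Q+r\Delta)\big)^Q\le\big(s^{O(1)}\big)^{N/s}\le2^N.
\]

Next specify the keys used by each snapshot. This selects $N/8$ of at most $rQ$ pairs of a snapshot and a role, which can be done in at most
\[
\binom{rQ}{N/8}\le(8\eu rQ/N)^{N/8}\le(32\eu\beta s)^{N/8}
\]
ways. These data determine the map $o\mapsto\hat o$. Indeed, the keys of a job, listed by increasing level, correspond to its operations in $X$, listed in route order.

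For each map, the probability that every $o\in X$ has the color of $\hat o$ is $s^{-N/8}$. The total probability is at most $4^N2^N(32\eu\beta)^{N/8}\le2^{-N}$.
\end{proof}

\begin{lemma}\label{lem:exact}
If the Label Cover value is at most $\delta$, then, with probability $1-o(1)$, at most $0.05N+2sQ$ operations are exact.
\end{lemma}

\begin{proof}
We first establish a property of the groups. Fix $g=(e,c,y)$, $a$ and $t$. In the $l$-th cloud of $g$, fix a set $S_l\subseteq\Lambda(\pi_{e,l}(a),t)$ of at most $\gamma K$ blocks. Call a group $(g,w,a,t,z)$ \emph{crowded} if, for at least $s$ roles $l$, it has an operation in a block of $S_l$. We claim that, with probability $1-o(1)$, every such choice gives fewer than $2rK$ crowded groups.

Let $I_{w,l}\subseteq[Z]$ be the set of values received in class $(g,w,a,t,l)$ by the operations in blocks of $S_l$. For this calculation, draw an injection for every class of size at most $Z$, and let $I_{w,l}$ be empty if its class is larger. These sets are independent, because they depend on disjoint sets of colors and on separate injections. Any $i$ given values all lie in $I_{w,l}$ with probability at most
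\[
\frac{(\gamma K/s)^i}{Z(Z-1)\cdots(Z-i+1)}\le\Big(\frac{\eu\gamma K}{sZ}\Big)^i\le(2r)^{-i}.
\]
By choosing $2rK$ groups and $s$ roles in each, we bound the probability of $2rK$ crowded groups by
\[
\binom{WZ}{2rK}\big(r^s(2r)^{-s}\big)^{2rK}\le(\eu W2^{-s})^{2rK}\le2^{-2rK}.
\]
The last step holds for large $s$, since $W=s^{O(1)}$. There are $O(|\cE|)2^{rK}$ choices of $g,a,t,S_1,\ldots,S_r$, and the claim follows.

Now take a schedule and the lists of its clouds. For fixed $(c,y)$, give each variable $(v,l)$ the list of the cloud $((v,l),\,y+l\mathbf 1_c)$. Call the station $(e,c,y)$ bad if $e$ is bad for these lists. By Lemmas~\ref{lem:cloud} and~\ref{lem:lists}, at most $n_S/100$ stations are bad. They contain at most $0.04N$ operations.

Snapshots with at most $2s$ exact operations contribute at most $2sQ$. Consider any other snapshot, and suppose that its group $(g,w,a,t,z)$ belongs to a station that is not bad. Let $q_l$ be the phase of the $l$-th cloud of $g$ at this instant. In that cloud, put $S_l=A_{q_l}\cap\Lambda(\pi_{e,l}(a),t)$ if $\pi_{e,l}(a)$ is outside its list, and $S_l=\varnothing$ otherwise. Then $|S_l|\le\gamma K$. Fewer than $h\le s$ roles have their label in the list, so the group is crowded for these sets.

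The vector $(q_1,\ldots,q_r)$ is nondecreasing in time and takes at most $2rB$ values. For a given station, there are thus at most $R\cdot2B\cdot2rB$ choices of $a$, $t$ and this vector. Each gives fewer than $2rK$ crowded groups of at most $r$ operations. An exact operation belongs to the group of its snapshot, so this station contributes at most
\[
8RB^2r^3K=\frac{N}{100\,n_S}
\]
further exact operations. Summing over the stations proves the lemma.
\end{proof}

Together, the three bounds show that the snapshots contain at most
\[
0.55N+4sQ\le(0.55+16\beta)N<0.95N
\]
operations. This contradiction proves~(ii). For fixed $s$ the construction takes polynomial time, and all the required events hold together with probability $1-o(1)$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio achievable in randomized polynomial time on a fixed number $m$ of machines is $\Theta(\sqrt m)$ for unit-time JSC, for preemptive JSC, and for $Jm|res^t.11,p_{ij}=1|C_{\max}$.
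\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:alg} and Corollary~\ref{cor:pmtn}. For large $m$, apply Theorem~\ref{thm:sqrt} with $s=\lfloor\sqrt{m/2}\rfloor$ and leave the other machines unused. By Markov's inequality, an algorithm with expected ratio at most $\beta s/50$ would, in case~(i), find a schedule shorter than $\beta N/s$ with probability at least $9/10$. In case~(ii) no such schedule exists. This would place 3SAT in BPP. The third problem is equivalent to the first by~\cite[Theorem~1]{TA}.
\end{proof}

The construction also shows, without any complexity assumption, that the worst-case ratio $C^*_{\max}/T$ on unit-time instances is $\Theta(\sqrt m)$. Indeed, the program~\eqref{eq:lp} ignores the order of the operations. Selecting the groups with $a=1$ therefore gives $T\le5N/s^2$ in case~(ii) as well.

\subsection{Operation-level resources and unequal processing times}

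In the preceding instances, a schedule can run $\Theta(\sqrt m)$ operations at a time without finding a labeling. We now show that this possibility disappears if conflicts can distinguish the operations of a job.

\begin{theorem}\label{thm:m}
For every fixed $m\ge2$, each of the following problems is NP-hard to approximate within any constant ratio smaller than $m$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $Jm|res.11,p_{ij}=1|C_{\max}$;
\item nonpreemptive JSC on $m$ machines.
\end{enumerate}
This holds even when the processing times and the number of operations per job are bounded by constants depending only on $m$ and the ratio.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:m}]
Let $1/\eps$ be a large integer. We first build jobs out of abstract \emph{tasks}, and replace the tasks by operations at the end. Put
\[
\lambda=\frac{16m}{\eps^2},\qquad\gamma=\frac{\eps}{120m\lambda},\qquad\ell=\frac{192}{\gamma^4},\qquad\delta=\frac{\eps}{6m\ell},
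\]
and take an instance from Lemma~\ref{lem:lc}.

\smallskip\noindent\emph{Constraints.}
As in~\cite{DGKR}, a constraint $e\in\cE$ is now a sequence of $m-1$ edges $(u_i,v_i)$. Its variable of role $l\in[m]$ is
\[
\nu_l(e)=(v_1,\ldots,v_{l-1},u_l,\ldots,u_{m-1}).
\]
Variables of different roles are distinct. They take labels in $[R]^{m-1}$, a set of size $R'=R^{m-1}$. For $l<l'$, let $\pi^e_{ll'}$ apply $\pi_{u_iv_i}$ to the coordinates $i$ with $l\le i<l'$ and leave the others unchanged. Say that $(e,l,l')$ is satisfied if this map sends the label of $\nu_l(e)$ to that of $\nu_{l'}(e)$.

If the Label Cover value is $1$, some labeling satisfies all these triples. If it is at most $\delta$, then for fixed $l<l'$ every labeling satisfies $(e,l,l')$ for at most $\delta|\cE|$ constraints. To see this, fix all edges except the $l$-th. The $l$-th coordinates of the labels then define a labeling of the original instance.

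Each constraint shares variables with a bounded number of others. We can thus greedily assign numbers $\kappa(e)$, from a set of constant size, that differ for constraints sharing a variable.

\smallskip\noindent\emph{A table of colors.}
We use clouds with $R'$ labels, $\theta=\gamma/R'$, and $B$ as in Section~\ref{sec:cloud}. Put $W=B/\gamma$. Let $K$ be a large multiple of $\lambda B^{R'}$, and put $s=K/\lambda$. Each variable $\nu$ has one cloud. Each of its blocks consists of tasks indexed by $(e,w)$, with $e\ni\nu$ and $w\in[W]$, in lexicographic order for a fixed order on $\cE$. There are $N_0=|\cE|mBKW$ tasks.

In a cloud of role $l$, the task $(e,w)$ of block $(j,x)$ has color $\chi(l,j,x,\kappa(e),w)\in[s]$. The table $\chi$ is common to all clouds. A pair $(l,j)$ is \emph{spoiled} if, for some $l'\ne l$ and $j'$, there are two distinct tuples $(x,x',i,w)$ with
\[
\chi(l,j,x,i,w)=\chi(l',j',x',i,w).
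\]
In this case, job $j$ is spoiled in every cloud of role $l$.

Take any schedule of two clouds and any map $\pi$ on the labels, and use primes for the second cloud. Let $\cF$ be the union of the sets
\[
\big(A_q\cap\Lambda(b,t)\big)\times\big(A'_{q'}\cap\Lambda(\pi(b),t)\big)
\]
over all phases $q,q'<B$ that occur simultaneously and all $(b,t)$ for which $\alpha(q,b,t)<\theta$ or $\alpha'(q',\pi(b),t)\le\gamma$. We call any such $\cF$ a \emph{sparse family}.

\begin{lemma}\label{lem:table}
For some constant $K$, there is a table with the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item Fix $i$ and labels $b_1,\ldots,b_m$. Let $n_l(w,t,c)$ count the blocks $(j,x)\in\Lambda(b_l,t)$ with $\chi(l,j,x,i,w)=c$. Then $\sum_{w,t,c}\max_ln_l(w,t,c)\le(1+\eps)BKW$.
\item At most $\eps K$ pairs $(l,j)$ are spoiled.
\item Fix $i$, roles $l<l'$, and a sparse family $\cF$. At most $60\gamma\lambda BKW$ triples $(j,x,w)$ satisfy $\chi(l,j,x,i,w)=\chi(l',j',x',i,w)$ for some $((j,x),(j',x'))\in\cF$.
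\end{enumerate}
\end{lemma}

\begin{proof}
Choose the entries independently and uniformly, and let $K$ grow with the other parameters fixed. We show that each property holds with probability $1-o(1)$.

In (P1), the variables $n_l(w,t,c)$, $l\in[m]$, have a common mean and variance at most $\lambda$. Their expected maximum exceeds this mean by at most $\sqrt{m\lambda}$. The expected sum is therefore at most $BKW+2BsW\sqrt{m\lambda}=(1+\eps/2)BKW$. Changing one entry changes the sum by at most $1$. McDiarmid's inequality and a union bound over the constantly many choices give (P1).

For (P2), two given distinct equalities hold with probability $s^{-2}$. The expected number of spoiled pairs is thus $O(K^2/s^2)=O(1)$.

For (P3), we first bound $|\cF|$. Fix $(q,q')$. Since $\sum_t\alpha'(q',\pi(b),t)\le2$ for each $b$, the products with $\alpha<\theta$ contain at most $2\theta R'K^2=2\gamma K^2$ pairs. The other products contain at most $3\gamma K^2$ pairs, by Lemma~\ref{lem:cloud}(b). At most $2B$ pairs of phases occur simultaneously, so $|\cF|\le10\gamma BK^2$.

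Given the entries of role $l'$, the count in (P3) is a sum of independent indicators with mean at most $W|\cF|/s\le10\gamma\lambda BKW$. By Chernoff's bound, it exceeds $60\gamma\lambda BKW$ with probability at most $2^{-60\gamma\lambda BKW}\le2^{-60B^2K}$. A sparse family is determined by $\pi$, the simultaneous pairs of phases, and the sets $A_q$ and $A'_{q'}$. There are thus $O(2^{2B^2K})$ families, and a union bound gives (P3).
\end{proof}

The table has constant size and can be built into a deterministic reduction. Two tasks of roles $l<l'$ are \emph{linked} if they have the same index $(e,w)$ and the same color, and their blocks lie in $\Lambda(b,t)$ and $\Lambda(\pi^e_{ll'}(b),t)$, respectively, for some $(b,t)$. Two jobs agree if and only if neither is spoiled and they contain linked tasks. The \emph{frequency} of a task is the triple formed by $\kappa(e)$, $w$ and its color. We number the possible frequencies $1,\ldots,F$. The number $F$, the job lengths, and the degrees of the agreement graph are bounded by constants.

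Two tasks are \emph{compatible} if their jobs agree and their frequencies are equal. Agreeing jobs are not spoiled, so they have only one pair of tasks with equal frequency. Hence compatible tasks are linked.

\begin{lemma}\label{lem:tasks}
If the Label Cover value is $1$, the tasks can be arranged in at most $(1+2\eps)N_0/m$ successive rounds of pairwise compatible tasks, respecting the order within each job. If the value is at most $\delta$, then in every schedule at most $\eps N_0$ tasks are ever in process together with a compatible task of a higher role.
\end{lemma}

\begin{proof}
In the first case, take a labeling that satisfies every triple $(e,l,l')$. Go through the tuples $(t,e,w,c)$ in lexicographic order. For each role $l$, collect the tasks of $\nu_l(e)$ with index $(e,w)$ and color $c$ whose block lies in $\Lambda(b_l,t)$, where $b_l$ is the label of $\nu_l(e)$. Collected tasks of different roles are linked. Those of unspoiled jobs therefore fit into $\max_ln_l(w,t,c)$ rounds, and each of the others gets its own round. Since block $(j,x)$ is treated at $t=x+\sigma_j(b_l)$, the order within each job is respected. By (P1) and (P2), each constraint uses at most $(1+2\eps)BKW$ rounds.

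In the second case, fix $(e,l,l')$ with $l<l'$, and put $\pi=\pi^e_{ll'}$. Suppose that compatible tasks with this constraint and these roles are in process together, in phases $q$ and $q'$. Let $(b,t)$ witness that they are linked. If their blocks form a pair of the sparse family defined by the schedule and $\pi$, the first task is counted in (P3). Otherwise $\alpha(q,b,t)\ge\theta$, and $\pi(b)$ is in the list $L'$ of $\nu_{l'}(e)$.

For the cloud of each variable $\nu$, define
\[
\xi_\nu(b)=\frac1{3B}\sum_{q,t:\ \alpha(q,b,t)\ge\theta}\alpha(q,b,t).
\]
Lemma~\ref{lem:cloud}(b) gives $\sum_b\xi_\nu(b)\le1$. The number of tasks of role $l$ in the second alternative is at most
\[
3BKW\sum_{b:\ \pi(b)\in L'}\xi_{\nu_l(e)}(b).
\]
Give each variable $\nu$ of role $l$ the label $b$ with probability at least $\xi_\nu(b)$. Independently, give each variable of role $l'$ a uniform label from its list, or any label if the list is empty. Then $(e,l,l')$ is satisfied with probability at least $1/\ell$ times the last sum. Hence the average of that sum over $e$ is at most $\ell\delta$. Adding both alternatives over all $(e,l,l')$ gives at most
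\[
|\cE|m^2(60\gamma\lambda+3\ell\delta)BKW=\eps N_0
\]
tasks.
\end{proof}

To prove (a), replace each task of role $l$ by $m$ unit-time operations that visit the machines cyclically, starting at $M_l$. For every two operations of different jobs whose tasks are not compatible, introduce a unit resource required by exactly these two. The tasks of a round have different roles and can be processed together in $m$ slots. In the first case of Lemma~\ref{lem:tasks}, the optimal makespan is thus at most $(1+2\eps)N_0$. In the second, after at most $\eps N_0$ tasks are removed, no two tasks are in process together. The makespan is then at least $(1-\eps)mN_0$.

To prove (b), we use the agreement graph defined above and the frequency device of~\cite{FS,MS}. Let $\Delta\ge1$ be an integer constant such that at most $\Delta N_0$ pairs of tasks belong to agreeing jobs, and put $D=m\Delta/\eps$. Replace a task of role $l$ and frequency $f$ by $mD^f$ operations of length $D^{F-f}$ that visit the machines cyclically, starting at $M_l$. Every task has total length $mD^F$, and the tasks of a round can again be processed together. In the first case, the optimal makespan is at most $(1+2\eps)N_0D^F$.

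Now consider tasks of frequencies $f<f'$ in different jobs, and one operation of the first task. This operation is not interrupted. The operations of the second task that overlap it are therefore consecutive and avoid its machine, so there are fewer than $m$ of them. Hence the two tasks are in process together for at most $mD^f\cdot mD^{F-f'}\le m^2D^{F-1}$ time units. In the second case of Lemma~\ref{lem:tasks}, remove the at most $\eps N_0$ exceptional tasks. Any two remaining tasks that overlap belong to agreeing jobs and have different frequencies. Subtracting these overlaps from the remaining work gives
\[
C_{\max}\ge(1-\eps)N_0mD^F-\Delta N_0m^2D^{F-1}=(1-2\eps)mN_0D^F.
\]
In both (a) and (b), the ratio between the two cases tends to $m$ as $\eps$ tends to zero.
\end{proof}

Without conflicts, instances with the restrictions of part~(b) admit an approximation scheme~\cite{JSS}. For such instances, adding a conflict graph moves the approximation threshold from $1$ to $m$.

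\section{Conclusions}\label{sec:concl}

For a fixed number $m$ of machines, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best randomized approximation ratio for JSC is $\Theta(\sqrt m)$ when the operations have unit length or may be preempted. With operation-level resources, or with nonpreemptive operations of unequal length, no constant ratio below $m$ is possible unless $\mathrm P=\mathrm{NP}$.

Several questions remain. Lemma~\ref{lem:lucky} takes a union bound over the whole instance, and we do not know how to make the reduction of Theorem~\ref{thm:sqrt} deterministic. The constants in the two $\sqrt m$ bounds are far apart. Finally, the jobs in our reductions return to the same machines many times, so better ratios may be possible for flow shops or for routes that visit each machine at most once.

\end{document}
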